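# Eigenvalues of Arbitrary Dot-Product Kernels on General Domains: A Sharp Criterion and Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of a dot-product kernel on $\mathbb S^d$ under a non-uniform input distribution. Li, Yu, Chen and Lin showed that a bounded Riemann-integrable weight preserves the eigenvalue decay rate (EDR) if the harmonic coefficients satisfy several regularity conditions. We prove that all non-zero bounded measurable weights preserve the EDR if and only if $\lambda_{2i}\asymp\lambda_i$. We then determine the exact asymptotics, which are given by Toeplitz-type matrices on a random great circle. This law needs no monotonicity of the coefficients. It holds for every integrable density when $\lambda_{2i}\asymp\lambda_i$, and for every kernel when the density has an integrable logarithm. We evaluate it for neural tangent kernels, where it couples antipodal points, and for the Gaussian kernel, where it produces geometric means over great circles.

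## 1 Introduction

Learning rates in kernel regression depend on the eigenvalues of the kernel with respect to the input distribution (Caponnetto and De Vito, 2007). Through the neural tangent kernel (NTK) of Jacot et al. (2018), the same eigenvalues govern wide neural networks. Many of these kernels reduce to dot-product kernels on a sphere, and spherical harmonics diagonalize them when the inputs are uniform.

For non-uniform inputs, Li et al. (2024, Theorem 8) proved that
$$\lambda_i(k;\mathbb S^d,\rho^2d\sigma)\asymp\lambda_i(k;\mathbb S^d,d\sigma)$$
for every bounded non-zero Riemann-integrable $\rho$. They require the harmonic coefficients of $k$ to be comparable to a positive decreasing sequence with regular decay, non-negative differences of order $d+1$, and controlled differences of lower order. This leaves open for which kernels the conclusion is true, and what the eigenvalues are beyond their order of magnitude.

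In this work we settle the first question. We answer the second for all of those kernels, and also for all other kernels under Szegő's condition on the density.

### 1.1 Related works

**Eigenvalues under general distributions.** Widom (1963) treated translation-invariant kernels with regular spectra, and Birman and Solomyak (1970) treated kernels with a homogeneous singularity on the diagonal. In both cases the counting function is asymptotic to a phase-space volume. Velikanov and Yarotsky (2021) used the latter theory to compute the leading constant for ReLU NTKs on $\mathbb R^d$ with smooth, rapidly decaying densities. Rozenblum and Tashchiyan (2022) study related operators with singular measures. More recently, Takhanov (2026) and El Khoury et al. (2026) derive decay orders for particular classes of kernels. Zhao et al. (2026) analyze the eigenvalue clusters of a ReLU NTK on $\mathbb S^2$ under one family of small perturbations of the uniform measure.

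**Szegő theorems on the sphere.** Averages over great circles describe the compression of a multiplication operator to a single degree (Weinstein, 1977; Widom, 1979). Highest-weight harmonics are a standard tool for that problem (Uribe, 1984). Fourier coefficients along closed geodesics appear in Szegő theorems for the compression to all degrees up to $n$ (Guillemin and Okikiolu, 1997; Gioev, 2002). Hernández-Dueñas and Uribe (2011) work with symbols that act on closed orbits. Hirschman et al. (1982) characterize the invariant projections for which the classical Szegő limit holds. Our use of great circles comes from this literature. To our knowledge, neither a law that is uniform over arbitrary coefficient sequences nor the criterion in Theorem 3 has appeared before.

### 1.2 Our contributions

Theorem 3 replaces the hypotheses of Li et al. (2024) by a necessary and sufficient condition and removes Riemann integrability. It also characterizes the kernels whose EDR is preserved by every finite measure that is not purely singular.

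Theorem 4 gives the exact asymptotics, with an error bound valid for all dot-product kernels simultaneously. In particular, under the hypotheses of Li et al. (2024), it determines the eigenvalues up to a factor $1+o(1)$ outside a set of indices of density zero (Corollary 5).

Section 3 makes the law explicit in two regimes. Already for the deep ReLU NTK on the sphere, the answer differs from the phase-space formula.

### 1.3 Notations

We fix $d\ge2$ and let $\sigma$ be the uniform probability measure on $\mathbb S^d$. Function spaces are complex, densities are non-negative, and $|\nu|$ is the total mass of a measure $\nu$. We write $x_i\asymp y_i$ if $x_i/y_i$ is bounded above and away from zero. For a positive compact operator $A$, $N(t,A)$ counts its eigenvalues above $t$. We often use Weyl's inequality $N(s+t,A+A')\le N(s,A)+N(t,A')$.

## 2 Analysis of the Eigenvalues

### 2.1 The integral operator and the eigenvalues

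A continuous positive definite dot-product kernel and its integral operator on $L^2(\sigma)$ have the form
$$k=\sum_{n\ge0}\mu_nZ_n,\qquad T=\sum_{n\ge0}\mu_n\Pi_n,\qquad \mu_n\ge0,\quad\sum_na_n\mu_n<\infty .$$
Here $\Pi_n$ is the projection onto the spherical harmonics of degree $n$, $Z_n$ is its kernel, and $a_n=Z_n(x,x)$ is its rank. The $a_n$ are non-decreasing and $a_n\sim2n^{d-1}/(d-1)!$ (Dai and Xu, 2013). Unless stated otherwise, infinitely many $\mu_n$ are positive.

For a finite Borel measure $\nu$, let $\lambda_i(\nu)=\lambda_i(k;\mathbb S^d,d\nu)$ be the eigenvalues of the integral operator of $k$ on $L^2(\nu)$, in decreasing order. Let $N(t;\nu)$ count those above $t$. We write $\lambda_i(p)$, $N(t;p)$ when $\nu=p\sigma$, and $\lambda_i$, $N(t)$ when $\nu=\sigma$. The quantity
$$D(\varepsilon)=\sum_i\min(1,\lambda_i/\varepsilon)=\int_0^1N(\varepsilon y)\,dy$$
is within a factor $2$ of the effective dimension $\sum_i\lambda_i/(\lambda_i+\varepsilon)$.

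The operator $T^{1/2}$ maps $L^2(\sigma)$ boundedly into $C(\mathbb S^d)$, and so defines a map $U:L^2(\sigma)\to L^2(\nu)$. The integral operator on $L^2(\nu)$ is $UU^*$. Its positive eigenvalues are therefore those of $B_\nu=U^*U$, and
$$\langle B_\nu f,f\rangle=\int|T^{1/2}f|^2d\nu,\qquad \operatorname{tr}(\Pi_nB_\nu)=a_n\mu_n|\nu| .\tag{1}$$
Thus the eigenvalues increase with $\nu$ and with each $\mu_n$. Weyl's inequality applies both to sums of measures and to sums of kernels.

### 2.2 Preliminary results on the eigenvalues

We begin with two trace estimates in the spirit of Landau (1967).

**Proposition 1.** *Let $t>0$.*

*(a) If $\nu\ge c\mathbf 1_E\sigma$ with $c>0$, and $0<\theta<\sigma(E)$, then $N(c\theta t;\nu)\ge(\sigma(E)-\theta)N(t)$.*

*(b) Every non-zero finite measure satisfies $N(|\nu|t;\nu)\le D(t)$.*

*Proof.* Let $\Pi=\sum_{\mu_n>t}\Pi_n$. On its range, $\Pi\mathbf 1_E\Pi$ has $N(t)$ eigenvalues in $[0,1]$ with sum $\sigma(E)N(t)$. So at least $(\sigma(E)-\theta)N(t)$ of them exceed $\theta$. If $g\neq0$ lies in the span of the corresponding eigenvectors and $f=T^{-1/2}g$, then $\langle B_\nu f,f\rangle\ge c\theta\|g\|^2>c\theta t\|f\|^2$. This proves (a).

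The space $\ker\Pi$ has codimension $N(t)$, and by (1) the compression of $B_\nu$ to it has trace $|\nu|\sum_{\lambda_j\le t}\lambda_j$. Hence $N(|\nu|t;\nu)\le N(t)+t^{-1}\sum_{\lambda_j\le t}\lambda_j=D(t)$. ∎

### 2.3 Kernels whose EDR survives restriction

The following conditions concern only the ordered eigenvalues. The coefficients $\mu_n$ may oscillate or vanish.

**Condition 2.**

- **(D)** $\lambda_{2i}\asymp\lambda_i$. Equivalently, for some $h\in(0,1)$ we have $N(ht)\ge2N(t)$ for all $t>0$ (or for all small $t$).
- **(R)** $N(t/2)=O(N(t))$ as $t\to0$.
- **(T)** $\sum_{j>i}\lambda_j=O(i\lambda_i)$. Equivalently, $D(\lambda_i)=O(i)$.

**Theorem 3.** *For a dot-product kernel, the following are equivalent:*

*(i) Condition (D) holds.*

*(ii) $\lambda_i(p)\asymp\lambda_i$ for every bounded measurable $p$ that is not almost everywhere zero.*

*(iii) $\lambda_i(p)\asymp\lambda_i$ for some bounded $p$ supported in a closed cap smaller than a hemisphere.*

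*Moreover, $\lambda_i(\nu)\asymp\lambda_i$ for every finite measure $\nu$ with a non-zero absolutely continuous part if and only if (D) and (T) both hold.*

### 2.4 Exact asymptotics

Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^{d+1}$, and let $\gamma(\theta)=u\cos\theta+v\sin\theta$ be the corresponding great circle. For $p\in L^1(\sigma)$ and $m\ge0$, put
$$\hat p_\gamma(j)=\frac1{2\pi}\int_0^{2\pi}p(\gamma(\theta))e^{-\mathrm ij\theta}d\theta,\qquad A_{\gamma,m}=\Big(\sqrt{\mu_n\mu_{n'}}\;\hat p_\gamma(n-n')\Big)_{n,n'\ge m}.$$
Almost surely these matrices are positive and of trace class. With $a_{-1}=0$, define
$$W(t;p)=\sum_{m\ge0}(a_m-a_{m-1})\,\mathbb E\,N(t,A_{\gamma,m}),\qquad\Lambda_i(p)=\inf\{t>0:W(t;p)<i-\tfrac12\}.$$
These quantities involve only one-dimensional eigenvalue problems. For $p\equiv1$ we have $\Lambda_i(p)=\lambda_i$.

**Theorem 4.** *Let $p\in L^1(\sigma)$ and $\delta\in(0,1)$. There is $C=C(d,p,\delta)$ such that, for every dot-product kernel of finite or infinite rank and every $\varepsilon>0$,*
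$$\sum_{i\ge1}\left|\log\frac{\lambda_i(p)+\varepsilon}{\Lambda_i(p)+\varepsilon}\right|\le C+\delta D(\varepsilon)+4S_\delta(\varepsilon),\tag{2}$$
*where*
$$S_\delta(\varepsilon)=\sum_i\int\log\Big(1+\frac{\delta\lambda_i}{\varepsilon+\lambda_ip}\Big)d\sigma .$$
*If the kernel satisfies (D), or if $\log p\in L^1(\sigma)$, then*
$$\sum_{i\ge1}\left|\log\frac{\lambda_i(p)+\varepsilon}{\Lambda_i(p)+\varepsilon}\right|=o(D(\varepsilon))\qquad\text{as }\varepsilon\to0.\tag{3}$$

**Corollary 5.** *Let $p\in L^1(\sigma)$ be non-zero, and assume (D) or $\log p\in L^1(\sigma)$. Assume also that (T) holds, or that (R) holds and $p$ is bounded. Then $\Lambda_i(p)/\lambda_i(p)\to1$ along a set of indices of natural density one.*

**Remark 6.** The hypotheses of Li et al. (2024, Theorem 8) imply (D) and (R), so Theorem 3 and Corollary 5 both apply whenever that theorem does. If neither (D) nor $\log p\in L^1$ is assumed, (3) can fail. Both facts are checked in Section 4.6.

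## 3 Application: Explicit Laws for Neural and Gaussian Kernels

### 3.1 Polynomial decay

**Theorem 7.** *Suppose $\mu_n=(c_n+o(1))n^{-\beta}$, where $\beta>d$ and $c_n\ge0$ has period $\ell$. Let $\nu$ be any finite measure, and let $p\sigma$ be its absolutely continuous part. Put $x_j=\gamma(2\pi j/\ell)$ and*
$$\check c_j=\frac1\ell\sum_{r=0}^{\ell-1}c_re^{2\pi\mathrm irj/\ell},\qquad G_\gamma=\Big(\sqrt{p(x_j)p(x_{j'})}\;\check c_{j-j'}\Big)_{j,j'=0}^{\ell-1}.$$
*Then*
$$\lim_{i\to\infty}i^{\beta/d}\lambda_i(\nu)=\Big(\frac2{d!\,\ell}\,\mathbb E\operatorname{tr}G_\gamma^{d/\beta}\Big)^{\beta/d}.$$

**Remark 8.** For $\ell=1$ this is the phase-space formula. For $\ell=2$ and $\bar c=(c_0+c_1)/2$, the matrix $G_\gamma$ has trace $\bar c\,(p(x)+p(-x))$ and determinant $c_0c_1p(x)p(-x)$, where $x$ is uniform on $\mathbb S^d$.

Take $p=\mathbf 1_E$ with $\sigma(E)=1/2$. Then $\mathbb E\operatorname{tr}G_\gamma^{d/\beta}$ equals $\bar c^{\,d/\beta}$ if $E$ is a hemisphere, and $(c_0^{d/\beta}+c_1^{d/\beta})/2$ if $E=-E$. These values differ whenever $c_0\ne c_1$. So the distribution of the values of $p$ does not determine the constant.

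### 3.2 Super-exponential decay

The next result covers the Gaussian kernel on the sphere, whose coefficients are proportional to the Bessel values $I_{n+(d-1)/2}(b)$ for some $b>0$ (Minh et al., 2006).

**Theorem 9.** *Suppose $\mu_n>0$ and $\mu_{n+1}/\mu_n\to0$, and let $p,\log p\in L^1(\sigma)$. As $J\to\infty$, the empirical distribution of the ratios $\lambda_i(p)/\lambda_i$, $1\le i\le J$, converges weakly to the law of*
$$g_\gamma(p)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log p(\gamma(\theta))\,d\theta\Big).$$

### 3.3 The NTK on a general domain

Let $\kappa_0(s)=1-\pi^{-1}\arccos s$ and $\kappa_1(s)=s\kappa_0(s)+\pi^{-1}\sqrt{1-s^2}$, and let $\kappa_1^{(r)}$ be the $r$-fold composition of $\kappa_1$. For $L\ge2$ hidden layers, the ReLU NTK on the sphere is $\kappa(\langle x,x'\rangle)$, where
$$\kappa(s)=\sum_{r=0}^L\kappa_1^{(r)}(s)\prod_{j=r}^{L-1}\kappa_0\big(\kappa_1^{(j)}(s)\big).$$
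Bietti and Bach (2021, Corollary 3) proved that $n^{d+1}\mu_n$ converges along even $n$ and along odd $n$, to different limits. Theorem 7 and Remark 8 therefore apply with $\ell=2$ and $\beta=d+1$.

On $\mathbb R^d$, put $\tilde x=(x,1)$ and $\Phi(x)=\tilde x/\|\tilde x\|$. The NTK considered by Li et al. (2024) is
$$K^{\rm NT}(x,x')=\|\tilde x\|\|\tilde x'\|\,\kappa(\langle\Phi(x),\Phi(x')\rangle)+1 .$$

**Corollary 10.** *Let $P$ be a probability measure on $\mathbb R^d$ with a finite second moment, and let $f$ be the density of its absolutely continuous part. Then*
$$\lim_{i\to\infty}i^{\frac{d+1}d}\lambda_i(K^{\rm NT};\mathbb R^d,dP)=\frac{L(L+1)\,\Gamma(\frac{d+1}2)}{4\pi^2}\left(\frac1{\Gamma(\frac d2+1)}\int f(x)^{\frac d{d+1}}\|\tilde x\|^{\frac{d-1}{d+1}}dx\right)^{\frac{d+1}d}.$$

For smooth, rapidly decaying densities, a constant of this form is due to Velikanov and Yarotsky (2021). The corollary assumes only that $\int K^{\rm NT}(x,x)\,dP<\infty$. The results of this section are proved in Appendix A.

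## 4 Proof of the Results on the Eigenvalues

The harmonics concentrated on one great circle span a space that is invariant under $T$ and almost invariant under multiplication by polynomials. We use this to compare resolvents one degree at a time, uniformly in the kernel. A determinant inequality then removes the upper and lower bounds on the density.

### 4.1 Spherical harmonics

For $x\in\mathbb S^d$, write $z=\langle x,u\rangle+\mathrm i\langle x,v\rangle=|z|e^{\mathrm i\theta}$. Under $\sigma$, the variable $|z|^2$ has the $\mathrm{Beta}(1,\frac{d-1}2)$ law. Hence
$$h_s:=\int|z|^{2s}d\sigma=\frac{\Gamma(s+1)\Gamma(\frac{d+1}2)}{\Gamma(s+\frac{d+1}2)},$$
and $h_{s+b}/h_s\to1$ as $s\to\infty$ for fixed $b$. The function $\psi_{n,\gamma}=z^n/\sqrt{h_n}$ is a spherical harmonic of degree $n$ and norm one. The harmonics of degree $n$ form an irreducible representation of $O(d+1)$, so Schur's lemma gives
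$$\operatorname{tr}(\Pi_nA)=a_n\,\mathbb E\langle A\psi_{n,\gamma},\psi_{n,\gamma}\rangle\tag{4}$$
for every bounded operator $A$.

**Lemma 11.** *For a polynomial $q$, uniformly in $\gamma$,*
$$\Big\|q\,\psi_{n,\gamma}-\sum_{|j|\le\deg q}\hat q_\gamma(j)\psi_{n+j,\gamma}\Big\|\to0\qquad\text{as }n\to\infty.$$

*Proof.* Since $\|x-\gamma(\theta)\|^2=2(1-|z|)$, we have
$$\|(q-q(\gamma(\theta)))\psi_{n,\gamma}\|^2\le2\operatorname{Lip}(q)^2\,(1-h_{n+1/2}/h_n)\to0 .$$
Next, $q(\gamma(\theta))=\sum_{|j|\le\deg q}\hat q_\gamma(j)e^{\mathrm ij\theta}$ with $|\hat q_\gamma(j)|\le\|q\|_\infty$. Finally, the unit vectors $e^{\mathrm ij\theta}\psi_{n,\gamma}$ and $\psi_{n+j,\gamma}$ have inner product $h_{n+j/2}/\sqrt{h_nh_{n+j}}$, which tends to $1$. ∎

### 4.2 Operators on the sphere and on great circles

Let $(\mathbf e_n)$ be the standard basis of $\ell^2(\mathbb Z)$, and let $\mathcal L_\gamma(q)=(\hat q_\gamma(n-n'))_{n,n'\in\mathbb Z}$. If $\mathbf e_n$ is identified with $e^{\mathrm in\theta}$, this operator is multiplication by $q\circ\gamma$. We treat two systems in parallel, with the same symbols.

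- In the *spherical system*, the space is $L^2(\sigma)$, the $\Pi_n$ are as before, and $M(q)$ is multiplication by $q$. Expectations are trivial here.
- In the *circle system*, the space is the direct sum over $m\ge0$ of $a_m-a_{m-1}$ copies of $\ell^2(\mathbb Z_{\ge m})$. The projection $\Pi_n$ selects the coordinates with index $n$, and $M(q)$ is the direct sum of the compressions of $\mathcal L_\gamma(q)$.

For unbounded $q$, we read $M(q)$ as a quadratic form on finite sums of the ranges of the $\Pi_n$. In both systems $\Pi_n$ has rank $a_n$, so $T=\sum\mu_n\Pi_n$ has eigenvalues $\lambda_i$. Put
$$B(p)=T^{1/2}M(p)T^{1/2},\qquad \bar N(t;p)=\mathbb E\,N(t,B(p)).$$
Then $\bar N(t;p)$ is $N(t;p)$ in the first system and $W(t;p)$ in the second. Both systems have the following properties.

**(P1)** The map $q\mapsto M(q)$ is linear and positive, and $M(1)=I$.

**(P2)** $\mathbb E\operatorname{tr}\Pi_nM(q)\Pi_n=a_n\int q\,d\sigma$ and $\mathbb E\|M(q)\Pi_n\|_{\rm HS}^2\le a_n\|q\|_2^2$.

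**(P3)** If $q$ is a polynomial, then $\Pi_{n'}M(q)\Pi_n=0$ for $|n-n'|>\deg q$.

**(P4)** Let $S$ be a finite set of degrees, $\Pi=\sum_{n\in S}\Pi_n$, and $V=\sum_{n\in S}v_n\Pi_n$ with $v_n$ real. For integrable $q\ge0$, with the trace taken on the range of $\Pi$,
$$\mathbb E\operatorname{tr}e^{-V-\Pi M(q)\Pi}\le\sum_{n\in S}a_ne^{-v_n}\int e^{-q}d\sigma .$$

Property (P1) is immediate. Property (P2) follows from $Z_n(x,x)=a_n$ on the sphere, and from Parseval's identity and the uniformity of each $\gamma(\theta)$ on circles. Property (P3) follows by counting degrees and taking adjoints.

For (P4), monotonicity lets us assume that $q$ is bounded. If $A$ is bounded and self-adjoint, operator concavity of the logarithm gives $-\Pi A\Pi\le\log(\Pi e^{-A}\Pi)$ on the range of $\Pi$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ for Hermitian matrices then yields
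$$\operatorname{tr}e^{-V-\Pi A\Pi}\le\operatorname{tr}(e^{-V}\Pi e^{-A}\Pi);$$
see Bhatia (1997, Chapters V and IX) for these two facts. Apply this with $A=M(q)$ on the sphere, and with $A=\mathcal L_\gamma(q)$ for each summand of the circle system.

**Lemma 12.** *Let $p\in L^1(\sigma)$ and $\delta\in(0,1)$. Choose $R\ge1$ so that $p_\delta=\min(p+\delta,R)$ satisfies $\|p+\delta-p_\delta\|_1\le\delta^2/8$. In both systems,*
$$\int_0^\infty|\bar N(t;p)-\bar N(t;p_\delta)|\frac{dt}{t+\varepsilon}\le S_\delta(\varepsilon)+\frac\delta8D(\varepsilon).$$

*Proof.* Put
$$\mathcal I(p)=\int_0^\infty\bar N(t;p)\frac{dt}{t+\varepsilon}=\mathbb E\log\det(I+B(p)/\varepsilon)<\infty .$$
Both $p$ and $p_\delta$ are at most $p+\delta$. So the integral in the lemma is at most
$$[\mathcal I(p+\delta)-\mathcal I(p)]+[\mathcal I(p+\delta)-\mathcal I(p_\delta)].$$
By monotone convergence, it suffices to bound these brackets for kernels of finite rank. Compress all operators to the range of $T$ and put $V=\varepsilon T^{-1}$. Then $\mathcal I(p)=\mathbb E\operatorname{tr}\log(V+M(p))-\operatorname{tr}\log V$.

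The identity $\log(1+\delta/x)=\int_0^\infty e^{-sx}(1-e^{-s\delta})\,ds/s$ and (P4) give
$$\mathcal I(p+\delta)-\mathcal I(p)\le\sum_{\lambda_i>0}\int\log\Big(1+\frac{\delta}{\varepsilon/\lambda_i+p}\Big)d\sigma=S_\delta(\varepsilon).$$
For the second bracket, use $\operatorname{tr}\log(X+Y)-\operatorname{tr}\log X\le\operatorname{tr}X^{-1}Y$ with $X=V+M(p_\delta)\ge V+\delta$ and $Y=M(p+\delta-p_\delta)\ge0$. By (P2), that bracket is at most
$$\frac{\delta^2}8\sum_i\frac{\lambda_i}{\varepsilon+\delta\lambda_i}\le\frac\delta8D(\varepsilon).\qquad∎$$

### 4.3 The main lemma

A sequence $w:\mathbb Z\to[0,1]$ acts diagonally on $\ell^2(\mathbb Z)$. It acts as $\sum_{n\ge0}w_n\Pi_n$ in either system.

**Lemma 13.** *Let $q$ be real and measurable with $|q|\le1$, and let $r\ge1$. In both systems, as $n\to\infty$,*
$$\sup_w\Big|\frac1{a_n}\mathbb E\operatorname{tr}\big(\Pi_nM(q)(wM(q))^{r-1}\big)-\mathbb E\big\langle\mathcal L_\gamma(q)(w\mathcal L_\gamma(q))^{r-1}\mathbf e_n,\mathbf e_n\big\rangle\Big|\to0 .$$

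*Proof.* First replace the $r$ occurrences of $q$, from right to left, by real polynomials $q_1,\dots,q_r$ bounded by $1$ on the sphere. Put $K_j=\sum_{l\le j}\deg q_l$ and $K_0=0$.

In the circle system, each summand with $m\le n-K_r$ gives exactly the same diagonal entry as $\ell^2(\mathbb Z)$, because the matrices are banded. The other summands form a fraction $1-a_{n-K_r}/a_n\to0$ of those containing the index $n$, and all entries are bounded by $1$.

In the spherical system, $w\psi_{l,\gamma}=w_l\psi_{l,\gamma}$. By Lemma 11, $M(q_j)$ acts on the orthonormal vectors $\psi_{l,\gamma}$ with $|l-n|\le K_r$ as $\mathcal L_\gamma(q_j)$ acts on the $\mathbf e_l$. The error is $o(1)$ and does not depend on $w$. Together with (4), this proves the polynomial version in both systems.

Now fix $\eta>0$ and choose $q_1,\dots,q_r$ successively so that
$$\|q-q_j\|_2\le\eta\,(2K_{j-1}+1)^{-1/2}.$$
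Make the replacements one at a time, starting from the right. The $j$-th replacement changes the trace by $\operatorname{tr}(\Pi_nY\,M(q-q_j)\,X\Pi_n)$, where $X$ and $Y$ are contractions. By (P3), the range of $X\Pi_n$ contains only degrees within $K_{j-1}$ of $n$. By Cauchy–Schwarz and (P2), the expected change divided by $a_n$ is at most
$$\Big(\frac1{a_n}\sum_{|l-n|\le K_{j-1}}a_l\Big)^{1/2}\|q-q_j\|_2\le(1+o(1))\eta .$$
The same bound holds on $\ell^2(\mathbb Z)$, with every $a_l$ replaced by $1$. The upper limit of the supremum in the lemma is therefore at most $2r\eta$. ∎

Suppose now that $0<c\le p\le1$, and write $B=B(p)$, so that $cT\le B\le T$. For $\mu_n>0$, let $\pi_n$ be the probability measure on $[0,\infty)$ with tail function
$$F_n(x)=\frac1{a_n}\mathbb E\operatorname{tr}\big(\Pi_n\mathbf 1_{(x\mu_n,\infty)}(B)\big).$$
The inequalities $B\le T$ and $(B+t)^{-1}\le(cT+t)^{-1}$ give $\int x\,d\pi_n\le1$ and $\int x^{-1}d\pi_n\le1/c$. Also $\Pi_nB=0$ when $\mu_n=0$. Consequently,
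$$\bar N(t;p)=\sum_{\mu_n>0}a_nF_n(t/\mu_n),\qquad F_n(x)\le\frac1x,\qquad1-F_n(x)\le\frac xc.\tag{5}$$
When the two systems must be distinguished, we write $F_n^{\rm sph}$ and $F_n^{\rm cir}$.

**Lemma 14.** *Let $c\le p\le1$ and $s>0$. Put $w_l=\mu_l/(\mu_l+s\mu_n)$ for $l\ge0$ and $w_l=0$ for $l<0$. In both systems, as $n\to\infty$ and uniformly over all kernels with $\mu_n>0$,*
$$\int\frac{d\pi_n(x)}{x+s}=\frac1{1+s}\,\mathbb E\Big\langle\big(I-w^{1/2}\mathcal L_\gamma(1-p)w^{1/2}\big)^{-1}\mathbf e_n,\mathbf e_n\Big\rangle+o(1).\tag{6}$$
*Moreover, with the supremum taken over the same kernels,*
$$\omega_n:=\sup_k\int_0^\infty|F^{\rm sph}_n(x)-F^{\rm cir}_n(x)|\frac{dx}x$$
*is at most $1+1/c$ and tends to zero.*

*Proof.* With $t=s\mu_n$ we have
$$B+t=(T+t)^{1/2}\big(I-w^{1/2}M(1-p)w^{1/2}\big)(T+t)^{1/2}.\tag{7}$$
So the left side of (6) equals
$$\frac1{1+s}\sum_{r\ge0}\frac1{a_n}\mathbb E\operatorname{tr}\Big(\Pi_n\big(w^{1/2}M(1-p)w^{1/2}\big)^r\Big).$$
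The $r$-th term is at most $(1-c)^r$ for every kernel, and the same holds on $\ell^2(\mathbb Z)$. Applying Lemma 13 term by term proves (6).

By (5), $|F_n^{\rm sph}(x)-F_n^{\rm cir}(x)|\le\min(x/c,1/x)$, which gives $\omega_n\le1+1/c$. Take any degrees $n_j\to\infty$ and any kernels $k_j$. By (5) the corresponding measures are tight, so in both systems they converge weakly along a subsequence. By (6) the two limits have the same Stieltjes transform, hence they coincide. Dominated convergence shows that the integrals tend to zero along this subsequence. Thus $\omega_n\to0$. ∎

### 4.4 The main result

Put
$$\Delta(\varepsilon;p)=\int_0^\infty|N(t;p)-W(t;p)|\frac{dt}{t+\varepsilon}.$$

**Lemma 15.** *Let $p$ be bounded above and away from zero, and let $\eta>0$. Then $\Delta(\varepsilon;p)\le\eta D(\varepsilon)+C(d,p,\eta)$ for all kernels and all $\varepsilon>0$.*

*Proof.* For $R\ge1$ we have $\Delta(\varepsilon;p)=\Delta(\varepsilon/R;p/R)$ and $D(\varepsilon/R)\le RD(\varepsilon)$. So we may assume $p\le1$. Fix $K\ge1$ and split the sum in (5) according to whether $t>K\mu_n$.

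In either system, the terms with $t>K\mu_n$ add up to $H(t)=\mathbb E\operatorname{tr}(\Pi Q\Pi)$, where $\Pi=\mathbf 1_{[0,t/K)}(T)$ and $Q=\mathbf 1_{(t,\infty)}(B)$. Since $Q\le B/t\le T/t$, we have $\Pi Q\Pi\le\Pi T/t\le1/K$. Since $B\le T$, the rank of $Q$ is at most $N(t)$. Hence
$$H(t)\le\min\Big(\frac{N(t)}K,\ \frac1t\sum_{\lambda_i<t/K}\lambda_i\Big).$$
We use the first bound for $t\le\sqrt K\varepsilon$ and the second for larger $t$. This gives
$$\int_0^\infty\frac{H(t)\,dt}{t+\varepsilon}\le\sum_i\frac{\min(\lambda_i,\sqrt K\varepsilon)}{K\varepsilon}+\sum_i\frac{\lambda_i}{\max(\sqrt K\varepsilon,K\lambda_i)}\le\frac{2D(\varepsilon)}{\sqrt K}.$$

In the remaining terms, substitute $t=x\mu_n$. For $0<x\le K$,
$$\frac1{x+\varepsilon/\mu_n}\le\frac Kx\min(1,\mu_n/\varepsilon).$$
Altogether,
$$\Delta(\varepsilon;p)\le\frac{4D(\varepsilon)}{\sqrt K}+K\sum_na_n\omega_n\min(1,\mu_n/\varepsilon).$$
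Choose $K$ with $4/\sqrt K\le\eta/2$, and then $n_0$ with $K\omega_n\le\eta/2$ for $n\ge n_0$. The degrees below $n_0$ contribute at most $K\sum_{n<n_0}a_n\omega_n$, which depends on neither the kernel nor $\varepsilon$. ∎

**Proof of Theorem 4.** Apply Lemma 12 in both systems, and Lemma 15 to $p_\delta$ with $\eta=\delta/4$. We obtain
$$\Delta(\varepsilon;p)\le2S_\delta(\varepsilon)+\frac\delta2D(\varepsilon)+C .$$
For almost every $t$, exactly $\lfloor W(t;p)+\frac12\rfloor$ of the $\Lambda_i(p)$ exceed $t$. Both sequences in (2) are non-increasing, so the left side of (2) equals
$$\int_0^\infty\big|N(t;p)-\lfloor W(t;p)+\tfrac12\rfloor\big|\frac{dt}{t+\varepsilon}.$$
This is at most $2\Delta(\varepsilon;p)$, because $N(t;p)$ is an integer. This proves (2).

Since $D(\varepsilon)\to\infty$, statement (3) follows once we show that
$$S_\delta(\varepsilon)\le\vartheta_\delta D(\varepsilon)\ \text{ for all }\varepsilon,\qquad\text{with }\vartheta_\delta\to0\text{ as }\delta\to0.\tag{8}$$
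Suppose first that $\log p\in L^1$. The $i$-th term of $S_\delta(\varepsilon)$ is bounded both by $\delta\lambda_i/\varepsilon$ and by $\int\log(1+\delta/p)\,d\sigma$. The latter integral tends to zero, which gives (8).

Under (D), there is $b>0$ with $N(\varepsilon y)\le2y^{-b}N(\varepsilon)$ for all $y\ge1$. Hence
$$S_\delta(\varepsilon)\le\sum_i\log\Big(1+\frac{\delta\lambda_i}\varepsilon\Big)=\int_0^\infty\frac{\delta N(\varepsilon y)}{1+\delta y}dy\le D(\varepsilon)\Big(\delta+2\int_1^\infty\frac{\delta y^{-b}}{1+\delta y}dy\Big).$$
The last integrand is dominated by $y^{-b-1}$, so (8) follows again. ∎

**Proof of Corollary 5.** We first show that
$$\sum_{i\le J}\left|\log\frac{\lambda_i(p)+\lambda_J}{\Lambda_i(p)+\lambda_J}\right|=o(J).\tag{9}$$
Under (T), this follows from (3) with $\varepsilon=\lambda_J$.

Suppose instead that (R) holds and $p$ is bounded. Fix $\zeta\in(0,1)$ and delete all coefficients $\mu_n\le\zeta\lambda_J$. In both systems this changes $M(p)^{1/2}TM(p)^{1/2}$ by at most $\zeta\|p\|_\infty\lambda_J$ in norm. Every $\lambda_i(p)$ and $\Lambda_i(p)$ therefore changes by at most that amount. The truncated kernel has $D(\lambda_J)\le N(\zeta\lambda_J)\le C_\zeta J$. It also satisfies (8) at $\varepsilon=\lambda_J$ with the same $\vartheta_\delta$, since its counting function is unchanged on $[\lambda_J,\infty)$. The constant in (2) does not depend on the kernel, so the sum in (9) is at most $2\zeta\|p\|_\infty J+o(J)$. Letting $\zeta\to0$ proves (9).

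Next, for each $\eta>0$ there is $c_\eta>0$ such that $\lambda_i(p)\ge c_\eta\lambda_J$ for at least $(1-\eta)J$ indices $i\le J$. Under (D) this follows from (10) below. If $\log p\in L^1$, then $p>0$ almost everywhere. In that case apply Proposition 1(a) with $t=\lambda_J/2$, $E=\{p\ge c\}$, and $c,\theta$ small.

Together with (9), this shows that $\Lambda_i(p)/\lambda_i(p)\to1$ in density, which is equivalent to the assertion. ∎

### 4.5 Proof of Theorem 3

*Sufficiency.* If the absolutely continuous part of $\nu$ is non-zero, then $\nu\ge c\mathbf 1_E\sigma$ for some $c>0$ and some $E$ of positive measure. Proposition 1(a) with $\theta=\sigma(E)/2$ gives
$$\lambda_i(\nu)\ge\tfrac12c\,\sigma(E)\,\lambda_{\lceil2i/\sigma(E)\rceil}.\tag{10}$$
Under (D), the right side is comparable to $\lambda_i$. Since $\lambda_i(p)\le\|p\|_\infty\lambda_i$, (i) implies (ii). Clearly (ii) implies (iii).

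If (T) also holds, Proposition 1(b) gives $\lambda_{Ci}(\nu)\le|\nu|\lambda_i$ for some integer $C$. By (D) and (10), $\lambda_i(\nu)\asymp\lambda_i$.

*(iii) implies (i).* Assume $p\le1$ and $\lambda_i(p)\ge c\lambda_i$ with $0<c<1$. Let $2\alpha$ be the probability that $\gamma$ misses the cap. It is positive, because for $d\ge2$ there are great circles orthogonal to the centre, and missing a closed cap is an open condition. For such $\gamma$, $|z|$ is bounded away from $1$ on the cap, so $\langle p\psi_{n,\gamma},\psi_{n,\gamma}\rangle\to0$.

Fix $K>1$ and put $\delta=c/(2K)$. Let $\Pi=\mathbf 1_{(ct/2,Kt]}(T)$. On its range, let $Q$ be the spectral projection of $\Pi p\Pi$ for $[0,\delta]$. As $t\to0$, all degrees occurring in $\Pi$ tend to infinity. Summing (4) over these degrees gives, for small $t$,
$$\operatorname{rank}Q\ge\sum_na_n\,\mathbb E\big(1-\delta^{-1}\langle p\psi_{n,\gamma},\psi_{n,\gamma}\rangle\big)_+\ge\alpha\operatorname{rank}\Pi .$$

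Split $p^{1/2}Tp^{1/2}$ into three parts according to the size of $\mu_n$.

- The part with $\mu_n>Kt$ has rank at most $N(Kt)$.
- The part with $\mu_n\le ct/2$ has norm at most $ct/2$.
- The remaining part is at most $Kt\,p^{1/2}\Pi p^{1/2}$, so it has at most $(1-\alpha)\operatorname{rank}\Pi$ eigenvalues above $ct/2$.

By Weyl's inequality,
$$N(t)\le N(ct;p)\le N(Kt)+(1-\alpha)\big(N(ct/2)-N(Kt)\big).$$
Take an integer $J\ge3/\alpha$, and put $K=(2/c)^{2J}$ and $u_j=N((c/2)^j)$. For large $j$, the last inequality reads
$$u_{j+1}-u_j\ge\alpha(u_{j+1}-u_{j-2J}).$$
Put $v_r=u_{rJ}$ and sum over $rJ\le j<(r+1)J$. Since $u_j$ is non-decreasing, we get $v_{r+1}-v_r\ge3(v_r-v_{r-1})$ for large $r$. So $v_{r+1}-3v_r$ is eventually non-decreasing, and hence bounded below. As $v_r\to\infty$, we conclude that $v_{r+1}\ge2v_r$ for large $r$. Thus $N((c/2)^{2J}t)\ge2N(t)$ for small $t$, which is (D).

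*Necessity of (T).* Suppose every measure in the statement preserves the EDR. Then (D) holds by the previous step. Put $\tau_i=\sum_{\lambda_j\le\lambda_i}\lambda_j$. If (T) fails, there are indices $i_r$ with $\tau_{i_r}\ge4^ri_r\lambda_{i_r}$.

For $i=i_r$, let $k'=\sum_{\mu_n\le\lambda_i}\mu_nZ_n$, and draw independent uniform points $x_1,\dots,x_i$. The positive matrix $G=(k'(x_j,x_l)/\tau_i)_{j,l}$ satisfies
$$\operatorname{tr}G=i,\qquad\mathbb E\operatorname{tr}G^2\le i+i^2\lambda_i/\tau_i\le2i .$$
Fix points with $\operatorname{tr}G^2\le2i$. The eigenvalues of $G$ above $1/2$ have sum at least $i/2$, so by Cauchy–Schwarz there are at least $i/8$ of them. The empirical measure $\nu_r$ of these points therefore satisfies $\lambda_{\lceil i/8\rceil}(\nu_r)\ge\tau_i/(2i)$.

For $\nu=\sigma+\sum_r2^{-r}\nu_r$ we obtain $\lambda_{\lceil i_r/8\rceil}(\nu)\ge2^{r-1}\lambda_{i_r}$. By (D), this contradicts $\lambda_i(\nu)\asymp\lambda_i$. ∎

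### 4.6 Discussion on the conditions

In terms of our counting function, Condition 6(a) of Li et al. (2024) gives two properties as $s,t\to0$: $N(ct)\asymp N(t)$ for fixed $c$, and $N(t)=o(N(s))$ whenever $s=o(t)$. The first is (R). The second implies (D), since otherwise there would be $t_j\to0$ with $N(t_j/j)<2N(t_j)$. Parts (b) and (c) of their condition are thus not needed.

Their Remark 7 also lists $\mu_n\asymp\exp(-cn^\beta)$ as admissible. These sequences violate (D), and hence their Condition 6(a). By Theorem 3, restriction to a small cap does change the EDR of such kernels.

Finally, we show that (3) needs some hypothesis. Let $p$ be the indicator of a small cap. With $\alpha$ as in Section 4.5, $W(t;p)\le(1-2\alpha)N(t)$. Let $\zeta_n\in(0,1]$ be the least eigenvalue of the compression of $p$ to degrees at most $n$, and choose $0<\mu_{n+1}<\zeta_n\mu_n/2$. For $\varepsilon=\mu_{n+1}$ and $t\in[\varepsilon,2\varepsilon]$, we then have $N(t;p)=N(t)\asymp D(\varepsilon)$. So the sum in (3) is at least a constant multiple of $D(\varepsilon)$ along this sequence.

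## 5 Conclusion

Restriction preserves the EDR of a dot-product kernel exactly under condition (D), and the precise asymptotics reduce to one-dimensional problems on great circles. Two cases lie outside our results. We do not determine the asymptotics when both (D) and $\log p\in L^1$ fail, as for the Gaussian kernel on a cap. We also do not determine the decay rate for purely singular measures. It would further be useful to have explicit remainders in (3) for smooth densities.

## Appendix A. Omitted Proofs

**Proof of Theorem 7.** Put $b=d/\beta<1$. It suffices to prove
$$\lim_{t\to0}t^bN(t;\nu)=\frac2{d!\,\ell}\,\mathbb E\operatorname{tr}G_\gamma^b.\tag{11}$$

*Step 1: all $c_r>0$, and $\nu=p\sigma$ with $p$ bounded above and away from zero.* By homogeneity we may assume $p\le1$. On $\ell^2(\mathbb Z)$, put $\mathsf C=\operatorname{diag}(c_n)$ and $A_\gamma=\mathsf C^{1/2}\mathcal L_\gamma(p)\mathsf C^{1/2}$.

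Let $n\to\infty$ with $n\equiv r\pmod\ell$. In (6), $w_{n+j}\to c_{r+j}/(c_{r+j}+sc_r)$ for each $j$, so the shifted diagonal operators converge strongly. Since $\mathcal L_\gamma$ commutes with shifts, we may pass to the limit in the Neumann series. Reading (7) backwards, we find that $\pi_n$ converges weakly to the expected spectral measure of $A_\gamma/c_r$ at $\mathbf e_r$.

Now regard the sum in (5) as a Riemann sum in $y=nt^{1/\beta}$. The bound $F_n(t/\mu_n)\le\min(1,Cy^{-\beta})$ allows dominated convergence, and
$$t^bN(t;p)\to\frac1\ell\sum_{r=0}^{\ell-1}\int_0^\infty\frac{2y^{d-1}}{(d-1)!}\,\mathbb E\langle\mathbf 1_{(y^\beta,\infty)}(A_\gamma)\mathbf e_r,\mathbf e_r\rangle\,dy=\frac2{d!\,\ell}\sum_{r=0}^{\ell-1}\mathbb E\langle A_\gamma^b\mathbf e_r,\mathbf e_r\rangle .$$

On the circle, $(\mathsf Cf)(\theta)=\sum_{j=0}^{\ell-1}\check c_jf(\theta-2\pi j/\ell)$. So $A_\gamma$ acts separately on each fibre $\{\theta+2\pi j/\ell\}_j$, by a matrix with the same eigenvalues as $G_{\gamma(\theta+\cdot)}$. The functions $e^{\mathrm ir\theta}$, $0\le r<\ell$, restrict to an orthonormal basis of each fibre for the normalized counting measure. Hence
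$$\sum_{r=0}^{\ell-1}\langle A_\gamma^b\mathbf e_r,\mathbf e_r\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}G^b_{\gamma(\theta+\cdot)}\,d\theta .$$
Since $\gamma(\theta+\cdot)$ has the same law as $\gamma$, (11) follows.

*Step 2: $c_r\ge0$ and $\nu=p\sigma$ with $p\in L^1$.* Proposition 1(b) gives
$$\limsup_{t\to0}t^bN(t;\nu)\le C_{d,\beta}\,(|\nu|\max_rc_r)^b .$$
We have $B(p)\le B(p')+B(|p-p'|)$. Weyl's inequality with $t=(1-\theta)t+\theta t$ then shows that the upper and lower limits of $t^bN(t;p)$ are continuous in $p\in L^1$. For the same reason they are continuous at $\delta=0$ when $\delta(n+1)^{-\beta}$ is added to $\mu_n$. The right side of (11) is continuous in $(c,p)$ by uniform integrability, since $\operatorname{tr}G_\gamma^b\le C\sum_jp(x_j)^b$. So (11) follows from Step 1.

*Step 3: the singular part.* By Weyl's inequality, it remains to prove $N(t;\nu)=o(t^{-b})$ for singular $\nu$. By monotonicity and scaling we may take $\mu_n=(n+1)^{-\beta}$. Let $\mathcal P_n\subset L^2(\sigma)$ consist of the polynomials of degree at most $n$. We claim that, for each $\delta>0$, the form $\int|f|^2d\nu$ has $o(n^d)$ eigenvalues above $\delta$ on $\mathcal P_n$.

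Let $\eta>0$. Since $\nu$ is singular, there is a polynomial $\chi$ with $0\le\chi\le1$, $\int\chi^2d\nu\le\eta$ and $\int(1-\chi^2)d\sigma\le\eta$. On $\mathcal P_{n-\deg\chi}$, the forms $\int|\chi f|^2d\nu$ and $\int(1-\chi^2)|f|^2d\sigma$ have traces at most $\eta\dim\mathcal P_n$. Therefore
$$\int|\chi f|^2d\nu\le\frac\delta2\|f\|^2\le\delta\|\chi f\|^2$$
on a subspace of codimension at most $(2\eta/\delta+2\eta)\dim\mathcal P_n$. Multiplication by $\chi$ maps this subspace injectively into $\mathcal P_n$. The image has codimension at most $(2\eta/\delta+2\eta+o(1))\dim\mathcal P_n$, which proves the claim.

Now fix $R>1$ and split the kernel into three parts at the degrees $t^{-1/\beta}/R$ and $Rt^{-1/\beta}$. For small $t$, the first part has rank at most $CR^{-d}t^{-b}$. The second has coefficients at most $R^\beta t$, so by the claim it has $o(t^{-b})$ eigenvalues above $t/2$. The third has trace at most $C|\nu|R^{d-\beta}t^{1-b}$. Hence $\limsup t^bN(t;\nu)\le C(R^{-d}+|\nu|R^{d-\beta})$. Let $R\to\infty$. ∎

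**Proof of Theorem 9.** First let $c\le p\le1$. In (6), $w_{n+j}$ tends to $1$, $(1+s)^{-1}$ or $0$ according as $j<0$, $j=0$ or $j>0$. Let $\mathcal L^-$ be the compression of $\mathcal L_\gamma(p)$ to $\ell^2(\mathbb Z_{\le0})$. Passing to the limit as in Step 1 above,
$$\int\frac{d\pi_n(x)}{x+s}\to\mathbb E\big\langle(\mathcal L^-+s\,\mathbf e_0\otimes\mathbf e_0)^{-1}\mathbf e_0,\mathbf e_0\big\rangle=\mathbb E\,\frac1{\langle(\mathcal L^-)^{-1}\mathbf e_0,\mathbf e_0\rangle^{-1}+s}.$$
Szegő's infimum theorem (Grenander and Szegő, 1958) gives
$$\langle(\mathcal L^-)^{-1}\mathbf e_0,\mathbf e_0\rangle^{-1}=\inf\{\langle\mathcal L^-f,f\rangle:f_0=1\}=g_\gamma(p).$$
Thus $\pi_n$ converges weakly to the law of $g_\gamma(p)$.

For large $n$, exactly $a_n$ indices have $\lambda_i=\mu_n$. Since $c\lambda_i\le\lambda_i(p)\le\lambda_i$, the numbers $\lambda_i(p)/\mu_n$ for all other indices leave every compact subset of $(0,\infty)$. By (5), they carry mass $o(1)$ under the spherical $\pi_n$. Each of the remaining $a_n$ eigenvectors carries mass at most $1/a_n$. So $\pi_n$ is within $o(1)$, in total variation, of the empirical distribution of $\lambda_i(p)/\lambda_i$ over the indices with $\lambda_i=\mu_n$. Averaging over $n$ and using $a_n=o(\sum_{l<n}a_l)$ proves the theorem for $c\le p\le1$. By scaling, it holds for every $p$ bounded above and away from zero.

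For general $p$, note that (T) holds. Lemma 12 and (8) give
$$\frac1J\sum_{i\le J}\left|\log\frac{\lambda_i(p)+\lambda_J}{\lambda_i(p_\delta)+\lambda_J}\right|\le\eta_\delta ,$$
where $\eta_\delta$ does not depend on $J$ and tends to zero with $\delta$. We have $\lambda_i(p_\delta)\ge\delta\lambda_i$, and $\lambda_J/\lambda_i\to0$ uniformly over all but $o(J)$ indices $i\le J$. By Markov's inequality,
$$|\log(\lambda_i(p)/\lambda_i(p_\delta))|\le\sqrt{\eta_\delta}+o(1)$$
outside a fraction $\sqrt{\eta_\delta}+o(1)$ of the indices $i\le J$. Also
$$\mathbb E|\log g_\gamma(p)-\log g_\gamma(p_\delta)|\le\int\log(1+\delta/p)\,d\sigma+\delta/8\to0 .$$
Letting $J\to\infty$ and then $\delta\to0$ completes the proof. ∎

**Proof of Corollary 10.** We use the transformation of Li et al. (2024). The constant term of $K^{\rm NT}$ has rank one and does not affect the limit. The remaining kernel has the eigenvalues of $\kappa$ with respect to the finite measure $\nu=\Phi_*(\|\tilde x\|^2P)$, which lives on an open hemisphere.

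Let $\Omega_d=2\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$. In the coordinates given by $\Phi$, $d\sigma=\Omega_d^{-1}\|\tilde x\|^{-(d+1)}dx$, so $p=\Omega_d\|\tilde x\|^{d+3}f$. Since $p(y)p(-y)=0$ on the sphere, Theorem 7 shows that the limit is
$$\bar c\,\Big(\frac2{d!}\int p^{\frac d{d+1}}d\sigma\Big)^{\frac{d+1}d}=\frac{2\bar c}{d!}\Big(\frac2{d!\,\Omega_d}\Big)^{\frac1d}\Big(\int f^{\frac d{d+1}}\|\tilde x\|^{\frac{d-1}{d+1}}dx\Big)^{\frac{d+1}d}.\tag{12}$$

It remains to find $\bar c$. We have $\kappa_0(\cos\theta)=1-\theta/\pi$ and $\arccos\kappa_1(\cos\theta)=\theta+O(\theta^2)$. Hence, as $\theta\downarrow0$,
$$\frac{\kappa(1)-\kappa(\cos\theta)}\theta\to\frac1\pi\sum_{r=0}^L(L-r)=\frac{L(L+1)}{2\pi}.$$

We compute the same limit from the harmonic expansion. Let $\xi$ be a coordinate of a uniform point on $\mathbb S^{d-1}$. By Laplace's formula, the value of $Z_n/a_n$ at angle $\theta$ is $\phi_n(\theta)=\mathbb E(\cos\theta+\mathrm i\xi\sin\theta)^n$. It tends to $\mathbb E\cos(y\xi)$ when $\theta\to0$ and $n\theta\to y$. Bernstein's inequality gives $0\le1-\phi_n(\theta)\le\min(2,n^2\theta^2/2)$. By dominated convergence,
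$$\frac1\theta\sum_na_n\mu_n(1-\phi_n(\theta))\to\frac{2\bar c}{(d-1)!}\int_0^\infty\frac{1-\mathbb E\cos(y\xi)}{y^2}dy=\frac{\pi\bar c\,\mathbb E|\xi|}{(d-1)!}.$$
Since $\mathbb E|\xi|=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d+1}2))$, comparing the two limits yields
$$\frac{2\bar c}{d!}=\frac{L(L+1)\Gamma(\frac{d+1}2)}{2\pi^{3/2}\Gamma(\frac d2+1)}.$$
The duplication formula gives $2/(d!\,\Omega_d)=(2\sqrt\pi)^{-d}/\Gamma(\frac d2+1)$. Substituting both into (12) proves the corollary. ∎
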